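# Speed Scaling with Job-Dependent Costs in Near-Linear Time: Exactly on One Machine with an Allocation Oracle, and to High Accuracy on Parallel Machines

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study speed scaling with release dates, deadlines and a separate convex power function for each job. Shioura, Shakhlevich and Strusevich solve this problem in $O(n^2)$ time on one machine and in $O(n^4)$ time on identical parallel machines, assuming that an allocation problem with a single constraint is solvable in linear time. For one machine we give an exact $O(n\log^3 n)$-time algorithm under that assumption together with constant-time inversion of marginal costs. For parallel machines we need only the values of the power functions. In expected time $n\log^{O(1)}(n/\varepsilon)$ we find feasible speeds, each at most $1+\varepsilon$ times its value in an optimal solution. Both bounds hold for real data and are independent of their magnitudes. For integer data bounded by $W$ and a common power function, the parallel-machine problem is solved exactly in expected time $n\log^{O(1)}(nW)$.

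**Key words:** speed scaling, job-dependent costs, submodular constraints, resource allocation, minimum-cost flow

**AMS subject classifications.** 90B35, 90C27, 90C25

## 1 Introduction

The algorithmic study of processors that save energy by slowing down goes back to Yao, Demers and Shenker [25]. In their model each job must be completed within a time window, and power is a convex function of speed. Their single-machine algorithm takes $O(n^3)$ time, which Li, Yao and Yuan [15] reduced to $O(n^2)$. For parallel machines, Albers et al. [2] and Angel et al. [3] gave algorithms based on maximum flows.

Shioura, Shakhlevich and Strusevich [19] allow every job its own power function and treat the problem as convex minimization over a base polyhedron. They obtain running times of $O(n^2)$ for one machine and $O(n^4)$ for parallel machines, and $O(n^3)$ for parallel machines with a common power function. For bounded data, recent flow algorithms [6, 24] bring the time on parallel machines close to $n^2$. They cannot go further on the standard network of Horn [13], which may have $\Theta(n^2)$ arcs. We know of no published subquadratic algorithm for the job-dependent model, even on one machine.

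The speed scaling problem (SSP) is defined as follows. There are $m$ identical machines and a set $N=\{1,\dots,n\}$ of jobs. Job $j$ has a window $[r_j,d_j]$ of length $\ell_j>0$, a volume $w_j>0$, and a convex power function $f_j\ge0$ with $f_j(0)=0$. Preemption and migration are allowed, but a job uses at most one machine at a time and a machine runs at most one job at a time. By convexity each job may run at a constant speed $w_j/p_j$, where $p_j$ is its processing time. Its energy is then
$$h_j(p_j)=p_jf_j(w_j/p_j).$$
As in [19], the task is to find speeds that admit a feasible schedule and minimize the total energy. Arithmetic operations and comparisons have unit cost.

We prove three results.

- **Parallel machines, real data (Theorem 1).** Suppose that each $f_j$ can be evaluated in constant time. In expected time $n\log^{O(1)}(n/\varepsilon)$ we find feasible speeds such that every job runs at most $1+\varepsilon$ times as fast as in one fixed optimal solution. The bound does not depend on $m$, on the magnitudes of the data, or on any smoothness of the $f_j$.
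- **Parallel machines, integer data (Theorem 2).** For a common power function and integer data bounded by $W$, we find exactly optimal speeds in expected time $n\log^{O(1)}(nW)$.
- **One machine, real data (Theorem 3).** We solve the job-dependent problem exactly in $O(n\log^3n)$ time. We assume, as [19] does, a linear-time routine for allocating a given amount of time among a set of jobs. We also assume that a marginal cost can be inverted in constant time. This is not stated in [19], but it holds for the functions discussed there.

For $m\ge2$ and real data we do not obtain an exact algorithm, and in that respect the bounds of [19] are not superseded. If only function values are available, some dependence on the accuracy is unavoidable even with a single constraint [11].

Our algorithms build on several earlier ideas. On parallel machines we repeatedly optimize over a cut function that approximates the residual constraints, a scheme due to Axiotis et al. [4]. Their graphs have quadratic size here, and their analysis needs bounded data and smooth, strongly convex costs. We construct a network of near-linear size and measure progress only through the order of the marginal costs. On one machine we use solutions of subproblems as upper bounds, as Vidal, Jaillet and Maculan [23] do for nested constraints. The constraints that remain form a two-dimensional grid. We search it by combining monotone matrix searching [1] with batched parameter tests in the spirit of Megiddo [17].

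Section 2 recalls the submodular formulation. Section 3 reduces integer instances to sparse flow problems. Section 4 derives the results for parallel machines. Section 5 treats one machine and is independent of Sections 3 and 4.

## 2 Formulation with Submodular Constraints

For $X\subseteq N$, write $p(X)=\sum_{j\in X}p_j$, and let $\eta(X,t)$ be the number of jobs of $X$ whose windows contain $t$. The function
$$\varphi(X)=\int\min\{m,\eta(X,t)\}\,dt$$
is monotone and submodular. Processing times $p\ge0$ admit a schedule if and only if $p(X)\le\varphi(X)$ for all $X$; see [13, 19]. We call such a vector *feasible*. A set $X$ is *tight* for $p$ if $p(X)=\varphi(X)$, and a feasible $p$ is a *base* if $N$ is tight.

Each $h_j$ is convex and non-increasing, so the SSP becomes
$$\text{minimize }\sum_{j\in N}h_j(p_j)\quad\text{over all bases }p. \tag{1}$$
We define $h_j(0)$ as a limit, possibly $+\infty$, so that the minimum is attained. An optimal $p_j$ can be zero only if $f_j(s)/s$ is bounded, and we then read the speed as infinite.

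We use the following standard facts about polymatroids [8].

- **(F1)** A union of tight sets of a feasible vector is tight.
- **(F2)** In a base, a small amount can be transferred from job $j$ to job $i$ if and only if every tight set containing $i$ contains $j$. A base solves (1) if no such transfer has negative marginal cost.
- **(F3)** For $b\ge0$, let $\operatorname{cov}_b(p)=\sum_j\min\{p_j,b_j\}$, and let $\operatorname{opt}(b)$ be its maximum over feasible $p$. Then $\operatorname{opt}(b)=\min_{Z\subseteq N}\{\varphi(Z)+b(N\setminus Z)\}$.

We also use two flow algorithms. Consider a network with $a$ arcs and integer capacities, costs and demands of magnitude at most $K$. An integer minimum-cost flow can be found in expected time $a\log^{O(1)}(a+K)$ by a Las Vegas algorithm [24, Theorem 2.1]. It can be found deterministically in time $a^{1+o(1)}\log^2K$ [6, Theorem 1.1].

## 3 Reduction of Integer Instances to Sparse Flow Problems

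In this section all release dates and deadlines are integers in $[0,U]$, where $U=2^L\ge\max\{n,2\}$. Time consists of $U$ unit *steps*, and $\tilde O$ hides factors $L^{O(1)}$.

The pair $(j,x)$, with $1\le x\le U$, stands for the $x$-th *unit* of processing time of job $j$. Costs enter only through a total order $\prec$ on the units. It satisfies $(j,x)\prec(j,x+1)$, and two units can be compared in constant time. An initial segment of $\prec$ is described by the vector $b$ that counts its units job by job. We call such a vector a *target*. Our aim is a single base that nearly maximizes $\operatorname{cov}_b$ for all targets at once.

Split every window into at most $2L$ dyadic intervals, that is, intervals of the form $[i2^k,(i+1)2^k]$. Each part is an *item* of its job. Let $E$ be the set of items, let $J_e$ be the interval of item $e$, and for $Y\subseteq E$ put
$$\rho(Y)=\sum_t\min\{m,\eta(Y,t)\},$$
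where $t$ ranges over the steps. If $Y$ consists of all items of the jobs in $X$, then $\rho(Y)=\varphi(X)$. Hence the job totals of a base of $\rho$ form a base of $\varphi$.

We first turn a base of $\rho$ into a schedule with few preemptions. The implementation adapts the composite machines of Gonzalez and Sahni [10].

**Lemma 1** *Given an integer base $y$ of $\rho$, one can find in $\tilde O(n)$ time a schedule in which each item $e$ runs in exactly $y_e$ steps of $J_e$, at most $m$ items run in any step, and there are $O(|E|)$ starts and stops in total.*

**Proof:** Take the items in non-decreasing order of length. Let $\lambda(t)$ be the number of items already assigned to step $t$. The next item $e$ receives the $y_e$ steps of $J_e$ with the smallest load $\lambda$, ties going to earlier steps. For some $k$ and $\tau$, these steps form the set
$$\{t\in J_e:\lambda(t)<k\}\cup\{t\in J_e:\lambda(t)=k,\ t<\tau\}. \tag{2}$$

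*Loads.* Put $\operatorname{ex}_i(J)=\sum_{t\in J}\max\{\lambda(t)-i,0\}$. Let $J$ be a dyadic interval not properly contained in the interval of an assigned item. We claim that for each integer $i\ge0$, some set $Y$ of assigned items inside $J$ satisfies
$$\operatorname{ex}_i(J)\le y(Y)-\sum_t\min\{i,\eta(Y,t)\}.$$
Both sides add over disjoint intervals, so it suffices to check $J=J_e$ when $e$ is assigned. For $i=0$, take all assigned items inside $J$. For $i\ge1$, the value $\operatorname{ex}_i(J)$ grows by the positive part of $y_e-|\{t\in J:\lambda(t)<i\}|$. In terms of the old values it therefore becomes
$$\max\{\operatorname{ex}_i(J),\ \operatorname{ex}_{i-1}(J)+y_e-|J|\}.$$
In the first case keep the old set for $i$. In the second, add $e$ to the old set for $i-1$. This proves the claim. At the end, $\operatorname{ex}_m([0,U])\le y(Y)-\rho(Y)\le0$, so no load exceeds $m$.

*Preemptions.* Consider a boundary point of (2) other than $\tau$ and the ends of $J_e$. The load jumps there, and $e$ is placed on the lower side, so the jump shrinks by one. Jumps can grow only at the three exceptional points, by one at each. Thus there are at most $3|E|$ exceptional boundary points in total, and at most $3|E|$ others.

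*Running time.* Treat together all items with the same interval $J$, and let $n_J$ be the number of items inside $J$. The load on $J$ has total variation $O(n_J)$. Hence the nested sets $F_k=\{t\in J:\lambda(t)<k\}$, $0\le k\le n_J+1$, consist of $O(n_J)$ intervals in total. Store each set in a balanced tree with partial sums of lengths, and keep the sets in a balanced list.

For an item $e$, binary search gives the least $k$ with $y_e\le|F_{k+1}|$, and then $\tau$. Cut $F_k$ and $F_{k+1}$ at $\tau$. The item takes the early part of $F_{k+1}$ and the late part of $F_k$. To update the list, replace these two sets by the union of the other two parts and put an empty set in front. Interval $J$ thus costs $\tilde O(n_J)$ time, and $\sum_Jn_J\le(L+1)|E|$. ∎

Fix this schedule. An item *waits* in the steps of its interval in which it does not run. Since $y$ is a base, all $m$ machines are busy whenever an item waits. For $Y\subseteq E$, let $u_t$ count the items outside $Y$ that run in step $t$, and let $v_t$ count the items of $Y$ that wait. Then the residual capacity of $Y$ is
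$$R(Y):=\rho(Y)-y(Y)=\sum_t\min\{u_t,v_t\}. \tag{3}$$
To represent (3) with few arcs, we need to count approximately up to a given limit.

**Lemma 2** *There is an integer $\beta=L^{O(1)}$ with the following property. For any $Z\subseteq E$ and any power of two $s\le2|E|$, one can construct in $\tilde O(|Z|)$ time a list of at most $\beta s$ subsets of $Z$, called buckets, such that each element lies in at most $\beta$ buckets and any $k$ elements meet at least $\min\{k,s\}/\beta$ buckets.*

**Proof:** We use the dispersers of Ta-Shma, Umans and Zuckerman [20]. For powers of two $K\le q$, they give a bipartite graph with $q$ left vertices, left degree $D\le\log^{O(1)}q$, and $M\ge K/\log^{O(1)}q$ right vertices, in which any $K$ left vertices have at least $M/2$ neighbors. The neighbors of a left vertex are computable in $\log^{O(1)}q$ time. Necessarily $M\le2KD$.

Let $q$ be the least power of two with $q\ge2|E|$, and regard $Z$ as a set of left vertices. For $K=1,2,4,\dots,s$, each right vertex with neighbors in $Z$ gives a bucket consisting of those neighbors. For a set of $k\ge1$ elements, use the largest $K\le\min\{k,s\}$. ∎

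Consider a network whose nodes include the items. Its *cut function* $c(Y)$ is the least capacity leaving a node set whose items are exactly $Y$. The hubs in the next proof are the usual gadgets for cardinality-based functions; see [22].

**Lemma 3** *There are bounds $A=\tilde O(n)$ and $C=L^{O(1)}$ such that, for every integer base $y$ of $\rho$, one can construct in $\tilde O(n)$ time a network with at most $A$ arcs, each of integer or infinite capacity, whose cut function satisfies*
$$R(Y)/C-A\le c(Y)\le R(Y),\qquad Y\subseteq E. \tag{4}$$

**Proof:** Split each maximal running or waiting period of each item into dyadic intervals. Let $\operatorname{Run}(J)$ and $\operatorname{Wait}(J)$ list the items that have $J$ as a running or waiting part, respectively. By Lemma 1 these lists have total size $\tilde O(n)$. Put
$$R'(Y)=\sum_{J,J'}|J\cap J'|\cdot\min\{|\operatorname{Run}(J)\setminus Y|,\ |\operatorname{Wait}(J')\cap Y|\}.$$
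Every step lies in $L+1$ dyadic intervals, and the minimum is subadditive in each argument. Hence (3) gives $R\le R'\le(L+1)R$.

Only terms with nested intervals and two nonempty lists matter. In such a term, call the list of the smaller interval *inner* and the other list *outer*, breaking a tie arbitrarily. Each list is inner in at most $L+1$ terms.

For every list and every $s$, create a node for each bucket of Lemma 2. A bucket of a running list has infinite arcs to its members. A bucket of a waiting list has infinite arcs from its members.

For every term, round the size of its inner list up to a power of two $s$. Represent the inner list by its items, and the outer list by its buckets for this $s$. Create a hub with arcs from the representatives of the waiting list and to the representatives of the running list, all of capacity $|J\cap J'|$. The hub has $O(\beta s)$ arcs, so the network has $\tilde O(n)$ arcs in total.

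Fix $Y$. Call a member of a running list *marked* if it is outside $Y$, and a member of a waiting list *marked* if it is in $Y$. A running bucket with a marked member is forced to the sink side. Otherwise it is best placed on the source side, since its finite arcs all enter it. The symmetric statement holds for waiting buckets.

Each hub therefore contributes $|J\cap J'|\min\{k',z\}$, where $k'\le s$ counts the marked inner items and $z$ counts its buckets with a marked member. If the outer list has $k$ marked items, then $\min\{k,s\}/\beta\le z\le\beta k$. So the cut function lies between $R'/\beta$ and $\beta R'$. Divide all finite capacities by $\beta(L+1)$ and round down. Each arc loses less than one in rounding, which gives (4) with $C=\beta^2(L+1)$. ∎

**Algorithm Refine**

**Step 0.** Find an integer base $y$ of $\rho$ by a sweep over time that always runs the available items of smallest index, up to $m$ of them. Repeat Steps 1–3 for $\lceil2C\ln(nU)\rceil$ rounds, and output the job totals of $y$.

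**Step 1.** Let $p$ be the vector of job totals of $y$. Build the network of Lemma 3. Join each item $e$ to a sink by an arc of capacity $y_e$. Add a node for each job, with infinite arcs to its items.

**Step 2.** For each job $j$, cut $[0,U]$ at $p_j$ and at all points $p_j\pm2^i$, $i\ge0$, that lie in it. For each resulting segment $[a,a']$, add an arc of capacity $a'-a$ from a source to $j$. Label it with the unit $(j,a')$ if $a\ge p_j$, and with $(j,a+1)$ otherwise. Give the source arcs costs $1,2,\dots$ in the order $\prec$ of their labels. All other arcs have cost zero.

**Step 3.** Find an integer maximum flow of minimum cost. Replace each $y_e$ by the flow that item $e$ receives from its job.

**Lemma 4** *Algorithm Refine outputs an integer base $p$ such that $\operatorname{cov}_b(p)\ge\operatorname{opt}(b)-\Gamma$ for every target $b$, where $\Gamma=2CA+1=\tilde O(n)$. It takes $\tilde O(n)$ expected time, or $n^{1+o(1)}L^{O(1)}$ deterministic time.*

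**Proof:** Consider one round, with new vectors $y'$ and $p'$. Sending $y_e$ directly through each item saturates all sink arcs, so the maximum flow value is $y(E)$ and $y'(E)=\rho(E)$. Flow conservation on a node set attaining $c(Y)$ gives $y'(Y)\le y(Y)+c(Y)\le\rho(Y)$. Hence $y'$ is again an integer base.

Fix a target $b$. Let $b'_j$ be the total capacity of the arcs into $j$ whose labels belong to the target. By Step 2, $b'_j$ lies between $p_j$ and $b_j$, and $|b'_j-p_j|\ge|b_j-p_j|/2$.

Put $G_b(q)=\operatorname{cov}_b(q)-\operatorname{cov}_b(p)$. This equals $\sum_jg(q_j-p_j,\,b_j-p_j)$, where $g(\xi,a)=\min\{\xi,a\}-\min\{0,a\}$. The function $g$ is positively homogeneous and does not decrease as $a$ moves away from zero. Therefore
$$G_b(q)\ge G_{b'}(q),\qquad G_{b'}\bigl(p+\gamma(q-p)\bigr)\ge\gamma\,G_b(q)\quad(0\le\gamma\le\tfrac12). \tag{5}$$

The vectors of flows on the source arcs form a polymatroid [16]. As the costs are distinct, its unique cheapest base is the greedy one. Hence the arcs with labels in the target carry as much flow as they could carry alone. It follows that $\operatorname{cov}_{b'}(p')$ is at least the minimum cut capacity of the network with only these source arcs.

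Let $q^*$ be a feasible vector attaining $\operatorname{opt}(b)$, and put $q=p+(q^*-p)/(2C)$. The source side of a finite cut contains a job set $X$ and an item set $Y$ that includes all items of $X$. By (4),
$$y(Y)+c(Y)\ge\Bigl(1-\frac1C\Bigr)y(Y)+\frac{\rho(Y)}C-A\ge p(X)+\frac{\varphi(X)-p(X)}C-A\ge q(X)-A.$$
So the cut has capacity at least $b'(N\setminus X)+q(X)-A\ge\operatorname{cov}_{b'}(q)-A$. Together with (5), this gives
$$G_b(p')\ge G_{b'}(p')\ge G_{b'}(q)-A\ge\frac{\operatorname{opt}(b)-\operatorname{cov}_b(p)}{2C}-A.$$
Thus a round multiplies the gap $\operatorname{opt}(b)-\operatorname{cov}_b(p)$ by at most $1-1/(2C)$ and then adds at most $A$. The initial gap is at most $nU$, so the final gap is at most $\Gamma$.

There are $L^{O(1)}$ rounds. Each solves one flow problem with $\tilde O(n)$ arcs, in which the infinite capacities may be replaced by $nU$. ∎

## 4 Solving SSP on Parallel Machines with Real Data

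We now return to real data and arbitrary convex costs. Let $p^*$ be the lexicographically largest optimal solution of (1). Fix $0<\varepsilon\le1/2$ and put $\nu=\varepsilon/(2n)$.

The window lengths may span arbitrarily many orders of magnitude, so no single time grid serves all jobs. We therefore solve subinstances with comparable window lengths, ignoring all other jobs. The next lemma shows that each subinstance yields upper bounds on the optimum $p^*$ of the *whole* instance.

**Lemma 5** *Let the window lengths of the jobs in $S\subseteq N$ be within a factor $\nu^{-2}$ of each other. One run of Algorithm Refine on $|S|$ jobs, with $U=(n/\varepsilon)^{O(1)}$, yields a positive vector $p^S$ such that*
$$p^S_j\ge p^*_j\quad(j\in S),\qquad p^S(X)\le(1+\varepsilon/2)\,\varphi(X)\quad(X\subseteq S).$$

**Proof:** Let $\ell$ be the least window length in $S$, and put $\delta=\ell/Q$ for an integer $Q$ chosen below. The endpoints of the windows of $S$ divide their union into fewer than $2n$ intervals. Replace an interval of length $\Delta$ by $\lceil\Delta/\delta\rceil$ steps, and concatenate the results. This is an integer instance with $U=O(nQ\nu^{-2})$. The ceilings can be found by binary search. Since $\Gamma\le n\log^{O(1)}U$, we can choose $Q=(n/\varepsilon)^{O(1)}$ so that
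$$2n^2+n(\Gamma+2)\le\varepsilon Q/2.$$
Let $\hat\varphi$ be the function $\varphi$ of this instance. On subsets of $S$, the difference $\delta\hat\varphi-\varphi$ is monotone and at most $2n^2\delta$.

Order the units by the key $h_j((x+1)\delta)-h_j(x\delta)$, breaking ties by $j$ and then by $x$. Convexity gives $(j,x)\prec(j,x+1)$. Let $\hat p$ be the output of Algorithm Refine, and set
$$p^S_j=\delta(\hat p_j+\Gamma+2).$$
For nonempty $X$ we have $p^S(X)\le\varphi(X)+\varepsilon\ell/2$ and $\varphi(X)\ge\ell$. This proves the second inequality.

For the first, fix $j\in S$ and put $x=\lfloor p^*_j/\delta\rfloor-1$. Since $p_j^*<\delta(x+2)$, it suffices to show that $\hat p_j\ge x-\Gamma$. We may assume $x\ge1$. Let $b$ be the target whose last unit is $(j,x)$, so that $b_j=x$. Let $T\subseteq N$ be the union of all tight sets of $p^*$ that avoid $j$. It is tight by (F1). We claim that
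$$\delta b_i\le p^*_i\qquad(i\in S\setminus T). \tag{6}$$

This is clear for $i=j$. Suppose it fails for some $i\ne j$. Then $(i,b_i)\prec(j,x)$. By (F2) a small amount can be transferred from $j$ to $i$. Since $p_i^*<\delta b_i$, the cost of $i$ changes at a rate of at most $\delta^{-1}$ times the key of $(i,b_i)$. Since $p_j^*\ge\delta(x+1)$, the cost of $j$ changes at a rate of at most $-\delta^{-1}$ times the key of $(j,x)$. If the keys differ, the total cost falls. If they are equal, then $i<j$, and we obtain a lexicographically larger optimum. Both are impossible, which proves (6).

For every $Z\subseteq S$ we now have
$$\delta\bigl(\hat\varphi(Z)-\hat\varphi(Z\cap T)\bigr)\ge\varphi(Z)-\varphi(Z\cap T)\ge\varphi(Z\cup T)-\varphi(T)\ge p^*(Z\setminus T)\ge\delta\,b(Z\setminus T).$$
So in (F3), applied to the integer instance, $Z\cap T$ is at least as good as $Z$. The minimum is therefore attained by a set $Z$ that avoids $j$. For this set, Lemma 4 gives
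$$\operatorname{opt}(b)-\Gamma\le\operatorname{cov}_b(\hat p)\le\hat p(Z)+b(S\setminus Z)-x+\hat p_j\le\operatorname{opt}(b)-x+\hat p_j.$$
Hence $\hat p_j\ge x-\Gamma$. ∎

**Algorithm Parallel**

**Step 1.** Sort the jobs by window length, and let $\Lambda_1$ be the largest length. For $k=1,2,\dots$, while unclassified jobs remain, put $N_k=\{j:\nu\Lambda_k<\ell_j\le\Lambda_k\}$. If $N_k\neq\emptyset$, set $\Lambda_{k+1}=\nu\Lambda_k$. Otherwise let $\Lambda_{k+1}$ be the largest remaining length. All later classes are empty.

**Step 2.** For each nonempty set $S=N_k\cup N_{k+1}$, compute $p^S$ by Lemma 5.

**Step 3.** Let $p'_j$ be the minimum of $\ell_j$ and the at most two values $p^S_j$ found for job $j$. Output $p=p'/(1+\varepsilon)$.

Lemma 5 and the bound $p_j^*\le\ell_j$ give $p'\ge p^*$. To check feasibility, take a nonempty set $X$, let $N_k$ be the first class that it meets, and pick $i\in X\cap N_k$. By Lemma 5, the jobs of $X$ in $N_k\cup N_{k+1}$ contribute at most $(1+\varepsilon/2)\varphi(X)$ to $p'(X)$. Every other job of $X$ has window length at most $\nu^2\Lambda_k<\nu\ell_i$. Together these jobs contribute at most $n\nu\ell_i\le(\varepsilon/2)\varphi(X)$. Thus $p$ is feasible.

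There are at most $2n$ classes, and the sets in Step 2 have total size at most $2n$. We have proved the following.

**Theorem 1** *Consider the SSP on $m$ identical machines with real data and job-dependent convex power functions, each of which can be evaluated in constant time. For $0<\varepsilon\le1/2$, one can find positive feasible processing times $p\ge p^*/(1+\varepsilon)$, where $p^*$ is an optimal solution. This takes expected time $n\log^{O(1)}(n/\varepsilon)$, or deterministic time $n^{1+o(1)}\log^{O(1)}(n/\varepsilon)$.*

**Remark 1** If $f_j(s)=a_js^{c_j}$ with $1<c_j\le c$, then the energy of every single job is at most $(1+\varepsilon)^{c-1}$ times its energy in the optimal solution.

Now let all jobs share one power function $f$, and let the data be integers in $[0,W]$. The base $p^*$ that minimizes $\sum_jp_j^2/w_j$ is optimal for every convex $f$; see [18] and [19, Theorem 3]. For $f(s)=s^2$ it is the only optimum. The sets $\{j:p^*_j/w_j\le\theta\}$ are tight [7], so each $p^*_j/w_j$ is a fraction with denominator at most $nW$.

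Apply Theorem 1 with $f(s)=s^2$ and $\varepsilon=1/(3(nW)^3)$. From $p\ge(1-\varepsilon)p^*$ and $p(N)\le p^*(N)\le nW$ we get
$$|p_j-p_j^*|\le\varepsilon nW=\frac1{3(nW)^2}.$$
Distinct fractions with denominators at most $nW$ differ by at least $(nW)^{-2}$. Hence the continued fraction expansion of $p_j/w_j$ recovers $p_j^*/w_j$.

**Theorem 2** *The SSP on $m$ identical machines with a common convex power function and integer release dates, deadlines and volumes in $[0,W]$ can be solved exactly in expected time $n\log^{O(1)}(nW)$, or in deterministic time $n^{1+o(1)}\log^{O(1)}(nW)$.*

## 5 Solving SSP Exactly on a Single Machine

Let $m=1$. The *relaxed problem* of [19] is to minimize $\sum_jh_j(p_j)$ over $p\ge0$ with $p(N)$ prescribed. We describe its solutions by a parameter $\theta\ge0$.

**Assumption A** *There are continuous, non-decreasing, unbounded functions $b_j(\theta)$ with $b_j(0)=0$, such that each vector $b(\theta)$ solves the relaxed problem for its own total. Moreover:*

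*(i) for $S\subseteq N$ and $T>0$, the least $\theta$ with $\sum_{j\in S}b_j(\theta)\ge T$ can be found in $O(|S|)$ time;*

*(ii) each value $b_j(\theta)$ can be computed in constant time.*

**Remark 2** Part (i) corresponds to the assumption in [19, Remark 2], and part (ii) is the inversion of a marginal cost. Unboundedness is no restriction, since $h_j$ may be altered beyond $\ell_j$. For $f_j(s)=a_js^{c_j}$, the equation $h_j'(p)=-1/\theta$ gives $b_j(\theta)=w_j((c_j-1)a_j\theta)^{1/c_j}$. With a common exponent, (i) has a closed form. With a mixture of the exponents 2 and 3, it amounts to solving one cubic equation.

Give each job a *level* $\theta_j$, and put $p_j=b_j(\theta_j)$. A *bottleneck* of job $j$ is a tight set that contains $j$ and no job of a higher level. The levels are *balanced* if $p$ is feasible and every job has a bottleneck. This is the familiar criterion for max-min fairness [5].

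**Lemma 6** *Balanced levels give an optimal solution of (1).*

**Proof:** The set $N$ is a union of bottlenecks, so $p$ is a base. Suppose that time can be transferred from $j$ to $i$. Then $j$ lies in a bottleneck of $i$, so $\theta_j\le\theta_i$. At the vector $b(\theta_j)$ the same transfer has non-negative marginal cost, because that vector solves a relaxed problem. Since $p_j=b_j(\theta_j)$ and $p_i\ge b_i(\theta_j)$, convexity gives the same conclusion at $p$. Now apply (F2). ∎

The following recursive algorithm computes balanced levels for a set of $k\ge1$ jobs.

**Algorithm Single**

**Step 1.** Let $t$ be the $k$-th smallest of the $2k$ window endpoints. Recursively find balanced levels for the jobs with $d_j<t$, and separately for the jobs with $r_j>t$. Call these levels the *caps* $u_j$. Put $u_j=\infty$ for all other jobs, and let $\hat b_j(\theta)=b_j(\min\{\theta,u_j\})$.

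**Step 2.** Sort the $k$ numbers $\max\{t-r_j,0\}$ as $\ell^-_1\le\dots\le\ell^-_k$, and let $x_j$ be the position of job $j$. Define $\ell_1^+\le\dots\le\ell^+_k$ and $y_j$ in the same way from the numbers $\max\{d_j-t,0\}$. Put $\ell_0^-=\ell_0^+=0$. For a point $z=(x,y)$ of the grid $\{0,\dots,k\}^2$, define
$$N(z)=\{j:x_j\le x,\ y_j\le y\},\qquad\kappa(z)=\ell^-_x+\ell^+_y,\qquad e_\theta(z)=\sum_{j\in N(z)}\hat b_j(\theta)-\kappa(z).$$

**Step 3.** Compute the componentwise largest maximizer $z(\theta)$ of $e_\theta$, as a function of $\theta\ge0$.

**Step 4.** Let $t_j$ be the least $\theta$ with $j\in N(z(\theta))$, or $\infty$ if there is none. Output the levels $\theta_j=\min\{t_j,u_j\}$.

The function $e_\theta$ is supermodular on the grid, and for $\theta'>\theta$ the difference $e_{\theta'}-e_\theta$ is non-decreasing. By Topkis's theorem [21], the largest maximizer exists and is non-decreasing in $\theta$. By continuity, $z(\theta)$ is a right-continuous step function, and at a jump its left limit is also a maximizer. The same statements hold for maximization over a sub-rectangle or a chain of grid points.

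An uncapped job eventually enters $N(z(\theta))$, because $b_j$ is unbounded. So all levels in Step 4 are finite.

**Lemma 7** *Algorithm Single outputs balanced levels.*

**Proof:** Let $z(\theta)$ take the values $z_0<\dots<z_r$, starting at $0=\tau_0<\dots<\tau_r$. Put $z_{r+1}=(k,k)$, and let $\tau_{r+1}$ exceed $\tau_r$ and all finite caps. For $1\le i\le r+1$, the point $z_{i-1}$ maximizes $e_{\tau_i}$, and
$$p_j=\hat b_j(\tau_i)\qquad\text{for }j\in N(z_i)\setminus N(z_{i-1}). \tag{7}$$
Write $e(z)=p(N(z))-\kappa(z)$. Since $e_0=-\kappa$, we have $\kappa(z_0)=0$, and $e(z)=0$ for all $z\le z_0$. For $1\le i\le r$, both $z_{i-1}$ and $z_i$ maximize $e_{\tau_i}$. By (7), this gives $e(z_i)=e(z_{i-1})=0$.

Take any grid point $z$, and let $\wedge$ denote the componentwise minimum. As $z_{i-1}$ is a maximizer, supermodularity gives $e_{\tau_i}(z\wedge z_i)\le e_{\tau_i}(z\wedge z_{i-1})$. By (7), $e(z\wedge z_i)\le e(z\wedge z_{i-1})$. Chaining these inequalities yields $e(z)\le0$.

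On one machine, $p$ is feasible if, for every interval $J$, the jobs with windows inside $J$ need at most $|J|$ time. If $t\in J$, these jobs form a set $N(z)$ with $\kappa(z)\le|J|$, so the condition holds. If $t\notin J$, they all belong to one recursive call, and the condition follows from $\theta_j\le u_j$. Thus $p$ is feasible. Since $\varphi(N(z))\le\kappa(z)$ for every $z$, the sets $N(z_0),\dots,N(z_r)$ are tight.

Now fix a job $j$ and put $Z=N(z(\theta_j))$. This set is tight, and all its levels are at most $\theta_j$. If $j\in Z$, it is a bottleneck of $j$.

Otherwise $\theta_j=u_j$. Let $\bar p$ be the solution of the recursive call containing $j$, and let $X$ be a bottleneck of $j$ in that solution. Every $i\in X$ has $\theta_i\le u_i\le\theta_j$. If $i\in X\setminus Z$, then $t_i>\theta_j\ge u_i$, so $p_i=\bar p_i$. Therefore
$$p(X\cup Z)=p(Z)+\bar p(X)-\bar p(X\cap Z)\ge\varphi(Z)+\varphi(X)-\varphi(X\cap Z)\ge\varphi(X\cup Z).$$
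Hence $X\cup Z$ is a bottleneck of $j$. ∎

It remains to implement Step 3. The difficulty is that sums of the functions $b_j$ cannot be stored in closed form, so evaluating a sum at a new parameter costs time proportional to its number of jobs. We use two subroutines, both of which recurse on disjoint sets of jobs.

The first combines the technique of Hochbaum and Shamir [12] with splitting at the median parameter, which is used for discrete speeds in [15].

**Lemma 8** *The points $z(\theta)$ for $O(k)$ given values of $\theta$ can be found in $O(k\log 2k)$ time.*

**Proof:** First suppose that, for one value $\theta$, the point $z(\theta)$ is known to lie in a box $[x',x'']\times[y',y'']$. We find it in time linear in the perimeter of the box. Each column and each row holds at most one job, so the values of $e_\theta$ in column $x'$ can be computed by one scan, up to a common constant.

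Sweep the columns from left to right. For the current column $x$, let $M(y)$ be the maximum of $e_\theta(x,\cdot)$ over the rows $y,\dots,y''$. Maintain $M(y')$ and the differences $D(y)=M(y-1)-M(y)\ge0$ for $y'<y\le y''$.

Moving to the next column shifts all values by a constant and adds $\hat b_j(\theta)$ to the rows $y\ge y_j$, where $j$ is the job of that column. If $y_j\le y''$, this amount is subtracted from $D(y_j),D(y_j-1),\dots$ in turn, each being reduced at most to zero. Any remainder is added to $M(y')$. A zero difference stays zero, so zeros can be skipped by the linear-time union-find structure of [9]. This gives all column maxima. Take the last best column, and scan it for its last best row.

For many values of $\theta$, sort them and treat the median first. Its point $z(\theta)$ is the upper corner of a box for the smaller values and the lower corner of a box for the larger ones. Each depth of this recursion costs $O(k)$ time. ∎

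The second subroutine solves the parametric problem on a chain. It uses median pruning, similar to that used for convex hulls in [14].

**Lemma 9** *Let $z^0<\dots<z^r$ be grid points, given with the sets $N(z^i)\setminus N(z^{i-1})$, and put $s=r+2+|N(z^r)\setminus N(z^0)|$. The largest index $i(\theta)$ that maximizes $e_\theta(z^i)$ can be computed, as a step function of $\theta$, in $O(s\log s)$ time.*

**Proof:** Evaluate $i(\theta)$ at zero and at all finite caps of the jobs in $N(z^r)\setminus N(z^0)$. A single evaluation is a scan, so splitting at medians does this in $O(s\log s)$ time. These parameters divide $[0,\infty)$ into *brackets* $[\alpha,\alpha')$. Within a bracket, each relevant $\hat b_j$ is either constant or equal to $b_j$.

For each bracket we keep a list of candidates that contains $i(\theta)$ for all its parameters. Initially the list runs from $i(\alpha)$ to $i(\alpha')$, with $i(\infty)=r$. A bracket with one candidate is finished.

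Suppose a bracket has $q+1\ge2$ candidates. Two consecutive candidates $i<i'$ form a *block*, with non-decreasing gain $e_\theta(z^{i'})-e_\theta(z^i)$. The *threshold* of the block is the least $\theta$ in the bracket at which its gain is non-negative, or $\alpha'$ if there is none. By Assumption A, it is found in time linear in the size of the block. Let $\mu$ be a median of the $q$ thresholds. Compute $i^*=i(\mu)$ by a scan if $\mu<\alpha'$, and otherwise let $i^*$ be the last candidate. Form two new brackets, discarding an empty one.

- For $[\alpha,\mu)$, keep the candidates up to $i^*$. Delete the upper end of every block with threshold at least $\mu$. Such a block has negative gain, so its upper end is not a maximizer.
- For $[\mu,\alpha')$, keep the candidates from $i^*$ on. Delete the lower end of every block with threshold at most $\mu$. Such a block has non-negative gain, so its lower end is not the largest maximizer.

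Each new list omits at least $q/2$ of the old candidates, so it has at most $q/2$ blocks. The recursion therefore has depth $O(\log s)$. At each depth, the blocks of all lists cover disjoint parts of the chain and so contain disjoint sets of jobs. Each depth costs $O(s)$ time. ∎

We now shrink the grid to a chain that contains $z(\theta)$ for all $\theta$ simultaneously.

**Algorithm Path**

**Step 0.** Start with one box, the whole grid.

**Step 1.** For each box $[x',x'']\times[y',y'']$ with $x'<x''$, put $x=\lfloor(x'+x'')/2\rfloor$. Use Lemma 9 to compute $y^*(\theta)$, the largest maximizer of $e_\theta(x,\cdot)$ on $[y',y'']$. The *test values* of the box are zero and the jump points of $y^*$.

**Step 2.** Use Lemma 8 to compute $z(\theta)$ at the test values of all these boxes together.

**Step 3.** For each such box, let $\tau$ be its largest test value for which $z(\tau)$ lies in a column at most $x$, or zero if there is none. Put $y=y^*(\tau)$, and replace the box by
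$$[x',x]\times[y',y]\qquad\text{and}\qquad[x+1,x'']\times[y,y''].$$
If some box still has more than one column, return to Step 1.

**Step 4.** The boxes now form a monotone path from $(0,0)$ to $(k,k)$. Apply Lemma 9 to this path and output the result.

**Lemma 10** *Algorithm Path computes the function $z(\theta)$ in $O(k\log^2 2k)$ time.*

**Proof:** We show that the union of the boxes always contains every point $z(\theta)$. Suppose that $z(\theta)=(x_0,y_0)$ lies in a box that is being split. Then $y_0$ is the largest maximizer of column $x_0$ within the box. By supermodularity, these column maximizers are non-decreasing in the column.

If $x_0\le x$, then $y_0\le y^*(\theta)$. Since $z$ is monotone, the choice of $\tau$ leaves no test value of the box in $(\tau,\theta]$. Hence $y^*(\theta)\le y^*(\tau)=y$, and $z(\theta)$ lies in the first new box. If $x_0>x$, then $\theta\ge\tau$ and $y_0\ge y^*(\theta)\ge y$, so $z(\theta)$ lies in the second. The final path thus contains every $z(\theta)$, and Step 4 returns the required function.

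The column ranges of the boxes partition $\{0,\dots,k\}$, and the row ranges of consecutive boxes share exactly one row. The chains in Step 1 therefore have total size $O(k)$, and there are $O(k)$ test values. One pass through Steps 1–3 takes $O(k\log2k)$ time, and there are $\lceil\log_2(k+1)\rceil$ passes. In Step 4, job $j$ enters at the first point of the path that has reached both column $x_j$ and row $y_j$. The input of Lemma 9 is thus built in $O(k)$ time. ∎

Each recursive call of Algorithm Single has at most half of the jobs. Its running time therefore satisfies $T(k)\le2T(k/2)+O(k\log^22k)$. Once the processing times are known, the earliest-deadline-first rule gives a schedule in $O(n\log n)$ time. Lemmas 6, 7 and 10 now yield the following.

**Theorem 3** *Under Assumption A, the SSP on a single machine with real data and job-dependent convex power functions can be solved exactly in $O(n\log^3n)$ time.*

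## 6 Conclusions

On one machine, the quadratic bound of [19] for job-dependent costs drops to $O(n\log^3n)$, given a linear-time routine for the relaxed problem and constant-time inversion of marginal costs. On parallel machines, function values suffice to bring every speed within a factor $1+\varepsilon$ above the optimum in near-linear expected time, with polylogarithmic dependence on $1/\varepsilon$ and none on the magnitudes of the data. For bounded integer data and a common power function, the same method is exact.

Both algorithms use the fact that deleting jobs gives upper bounds on the optimal processing times of the remaining jobs. On parallel machines, these bounds separate the scales of the window lengths. On one machine, they leave only a two-parameter family of constraints, which can be searched exactly. For $m\ge2$ we have no such description of the remaining constraints, and our methods do not decide whether an exact near-linear algorithm exists for real data.
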